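\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathcal{Z}}

\title{A short proof of the properties of lattice designs\\ with quantitative-sequence factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments with quantitative-sequence factors vary both the amounts of their components and the order of addition. For $m$ components, where $m+1$ is an odd prime, Wang, Liu and Xiao constructed designs with $km$ runs, $2\le k\le m+1$, and established pair balance, lower bounds on the distances between runs, asymptotic orthogonality and marginal coupling. We give a short, self-contained proof of their theorem for the same designs. The Hamming bound comes from counting the roots of a cubic, the $L_1$-distances from one quadratic identity, and the correlation bound from the Cauchy--Schwarz inequality. All constants are explicit.
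\end{abstract}

\section{Introduction}

The effect of a combination of drugs can depend on the dose of each drug and on the order in which the drugs are given. A quantitative-sequence (QS) design $D=(X,O)$ for $m$ such components lists the amounts in the rows of $X$ and the orders in the rows of $O$. With $m!$ orders available, only a small and well spread set of runs can be afforded.

\citet{XWMD} built QS designs with $m$ runs from good lattice point sets, for $m+1$ an odd prime. \citet{WLX}, abbreviated WLX below, applied the Williams transformation to shifted lattice point sets and stacked the resulting Latin squares. Their main result, Theorem~5 of their paper, gives five properties of the stacked design. They prove its Hamming bound by putting a pair of runs in normal form and following the relabeled levels through nested cases. For the $L_1$-distance and correlation bounds they rely on three results of \citet{WXX}: a distance bound for leave-one-out designs, the equidistance of a second family of squares, and a bound on average correlations. As we recall them, the proofs of those results split the distance sums over several index sets and treat the correlations by Fourier cosine expansions. \citet{YYXL} extended the second family to other moduli.

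In this paper we prove the whole theorem, including what it needs from \citet{WXX}, directly from the definitions. We describe the Williams transformation in three ways, and each description settles one of the three substantial parts.
\begin{itemize}
\item It is an \emph{ordering} of the residues in which neighbors sum to $0$ or $-1$. Two runs can therefore agree only at the roots of a cubic.
\item It is a \emph{distance on a circle}. An absolute difference of two levels is then a sum of four terms, each depending on a single linear form. One calculation covers both families of squares, with no splitting of sums.
\item It is a \emph{moving sum of signs}. The correlation bound then follows from a second moment and the Cauchy--Schwarz inequality, with no Fourier analysis.
\end{itemize}
The constructions and their properties are due to the authors above. We also keep their routine steps: the counts for pair balance and marginal coupling, the comparison of a design before and after relabeling, the averaging of correlations over blocks, and the passage from $L_1$ to $L_2$. Other borrowed ideas are credited where they appear.

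Section~\ref{s2} recalls the criteria. Section~\ref{s3} treats a single square, and Section~\ref{s4} states the main theorem on stacked squares. Section~\ref{s5} comments on the constants and the scope. The Appendix contains the proofs.

\section{Optimality criteria for QS designs}\label{s2}

Let $\Z_n=\{0,\ldots,n-1\}$, identified with the residues modulo $n$, and let $\Z_n^+=\{1,\ldots,n\}$. Both $X$ and $O$ have $n=km$ rows and $m$ columns.

\subsection{The quantitative design $X$}

The matrix $X$ is a Latin hypercube design (LHD) if each of its columns is a permutation of $\Z_n^+$. For $q=1,2$, we write $d_q(X)$ for the smallest $L_q$-distance between two of its rows. When $n=m$, comparison with the average over pairs of rows gives \citep{ZX}
\begin{equation}\label{upper}
d_1(X)\le \lfloor m(m+1)/3\rfloor,\qquad d_2(X)\le\sqrt{\lfloor m^2(m+1)/6\rfloor}.
\end{equation}
These values serve only as benchmarks; the proofs do not use \eqref{upper}.

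\subsection{The sequence design $O$}

Each row of $O$ is a permutation of $\Z_m^+$. For $i\ne j$, let $t_{i,j}$ count the rows in which $j$ immediately follows $i$. The design is pair-balanced when these counts coincide. Let $d_H(O)$ be the smallest number of columns in which two rows differ. If $n>m$, two rows share their first entry, so $d_H(O)\le m-1$. Finally, let $r_{uv}$ be the correlation of columns $u$ and $v$, and let $r_{ave}(O)$ be the mean of $|r_{uv}|$ over $u\ne v$.

\subsection{The joint design}

Following \citet{DHL} and WLX, we call $D$ marginally coupled if $X$ is an LHD and the following holds. Take the runs at any one level of any one column of $O$, and collapse their entries in $X$ by $x\mapsto\lfloor (x-1)/m\rfloor$. Then each collapsed column is a permutation of $\Z_k$.

\section{QS designs of run size $n=m$}\label{s3}

\subsection{The squares}

Let $p$ be an odd prime and $m=p-1$. Arrange the residues modulo $p$ in the list
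\[
L=(0,\,-1,\,1,\,-2,\,2,\,\ldots,\,-m/2,\,m/2).
\]
The transformation $W$ of \citet{Wi} numbers its terms $0,1,\ldots,m$. Thus $W(x)=2x$ for $0\le x\le m/2$, and $W(-x)=2x-1$ for $1\le x\le m/2$. The neighbors of $x$ in the list are those of $-x$ and $-1-x$ that differ from $x$, so
\begin{equation}\label{nbr}
\text{distinct $x,y\in\Z_p$ are neighbors in $L$}\iff x+y\in\{0,-1\}.
\end{equation}

For $b\in\Z_p$, let $E_b$ be the matrix with entries $W(ij+b)$, $i,j\in\Z_m^+$. This is the transformed lattice point set with its constant row already deleted. Every row and column contains each level of $\Z_p$ once, except for the missing level $W(b)$. Adding $1$ to the levels below $W(b)$ gives the leave-one-out design $\tilde E_b$, a Latin square on $\Z_m^+$. Equivalently, let $L_b$ be the list $L$ with $b$ removed. Then the $(i,j)$ entry of $\tilde E_b$ is the position of $ij+b$ in $L_b$, counted from $1$.

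The quantitative design uses a particular shift. Put $c_0=\lfloor\sqrt{(p^2-1)/12}\rfloor$ and
\[
c=\begin{cases}c_0,& c_0^2+2(c_0+1)^2\ge (p^2-1)/4,\\ c_0+1,&\text{otherwise.}\end{cases}
\]
In the first case $3c^2\le(p^2-1)/4$, and in the second $(c-1)^2+2c^2<(p^2-1)/4$. In both,
\begin{equation}\label{cineq}
3c^2-2c\le (p^2-1)/4,
\end{equation}
which also forces the integer $c$ to be at most $m/2$. Choose $b^*$ with $W(b^*)=m/2\pm c$.\footnote{This is the shift $b_2^*$ of WLX. Their Theorem~2 prints $c$ without the square root, which puts $m/2\pm c$ outside the range of $W$ for $p\ge7$. We read this as a misprint. With the square root one obtains $b^*\in\{3,4\}$ for $p=5$ and $b^*\in\{4,6\}$ for $p=7$, in agreement with their table and examples.}

Write $\|\alpha\|_N$ for the distance from a real number $\alpha$ to the nearest multiple of $N$. When $2m+1$ is prime, WLX also use the square given by the modified Williams transformation,
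\[
E=\big(\|ij\|_{2m+1}\big)_{i,j\in\Z_m^+}.
\]
It is a Latin square, because multiplication by a nonzero residue permutes the $m$ pairs $\{x,-x\}$ of nonzero residues modulo $2m+1$.

\begin{theorem}\label{square}
Let $p$ be an odd prime and $m=p-1$. Then:\\
(i) for every $b\in\Z_p$, the square $\tilde E_b$ has all $t_{i,j}=1$;\\
(ii) for every $b\in\Z_p$, $r_{ave}(\tilde E_b)<5m/(m-1)^2$;\\
(iii) $d_1(\tilde E_{b^*})\ge (m^2-m+2c)/3$, and, if $2m+1$ is prime, $d_1(E)=m(m+1)/3$.
\end{theorem}

\subsection{Two tools}

Distances are computed from the formula
\begin{equation}\label{fold}
W(x)=2\|x+1/4\|_p-1/2,
\end{equation}
which is immediate from the definition of $W$. Up to scale and an additive constant, both $E_b$ and $E$ thus have entries of the form $\|ij+\theta\|_N$.

\begin{lemma}\label{dist}
Let $N$ be an odd prime. Put $Q(\alpha)=\|\alpha\|_N(N-\|\alpha\|_N)$ and $S(\alpha)=\sum_{j\in\Z_N}Q(j+\alpha)$. For real $\theta$ and distinct nonzero $i,i'\in\Z_N$,
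\[
\sum_{j\in\Z_N}\Big|\,\|ij+\theta\|_N-\|i'j+\theta\|_N\Big|=
\begin{cases}
(N^2-1)/6,& i'\ne -i,\\
Q(2\theta)+\{S(0)-S(2\theta)\}/N,& i'=-i.
\end{cases}
\]
\end{lemma}

The lemma follows by summing the identity \eqref{ident} in the Appendix. That identity is not new: it is a closed form of the cosine expansion of the Sobolev kernel used for tent-transformed lattice rules \citep[Lemma~1]{DNP}. We check it by expanding four quadratics.

Correlations are controlled by the next lemma, which applies to any centered moving sum. Sums without a stated range run over $\Z_p$.

\begin{lemma}\label{corr}
Let $p$ be prime, let $\psi,\chi:\Z_p\to\mathbb R$ each have sum zero, and put $g(x)=\sum_y\psi(y)\chi(x+y)$. Then
\[
\sum_a\Big|\sum_x g(x)g(ax)\Big|\le p\,\Big(\sum\psi^2\Big)\Big(\sum\chi^2\Big).
\]
\end{lemma}

Its proof uses the standard second moment over all lines of a finite plane; see \citet{MP} for the use of that calculation in place of spectral methods in incidence geometry.

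\section{QS designs of run size $n=km$}\label{s4}

Let $1\le k\le m+1$. All permutations in the following steps are arbitrary.

\begin{step}
Choose distinct $b_1,\ldots,b_k\in\Z_p$. Permute the rows within each $\tilde E_{b_s}$, and stack the $k$ squares to form $O$.
\end{step}

\begin{step}
Take $F_0=\tilde E_{b^*}$; if $2m+1$ is prime, $F_0=E$ may be taken instead. For $s=1,\ldots,k$, form $F_s$ by permuting the columns of $F_0$.
\end{step}

\begin{step}
For each $j\in\Z_m^+$, choose a permutation $(\ell_{1j},\ldots,\ell_{kj})$ of $\Z_k$. Add $m\ell_{sj}$ to column $j$ of $F_s$, and stack the $k$ resulting blocks to form $X$.
\end{step}

WLX select the $k$ shifts with the smallest $r_{ave}$, use $E$ whenever it is available, and draw the permutations at random. Every outcome of their construction is therefore covered by the following theorem.

\begin{theorem}\label{main}
Let $m+1$ be an odd prime and $1\le k\le m+1$. Every design $D=(X,O)$ obtained from Steps 1--3 satisfies the following:\\
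(i) $O$ is pair-balanced, with all $t_{i,j}=k$;\\
(ii) $d_H(O)\ge m-3$;\\
(iii) $r_{ave}(O)<5m/(m-1)^2$;\\
(iv) the distances of $X$ satisfy
\begin{align*}
d_1(X)&\ge \frac{m^2-m+2c}{3}\ge\Big(1-\frac2{m+1}\Big)\lfloor m(m+1)/3\rfloor,\\
d_2(X)&\ge\sqrt{2/3}\,\Big(1-\frac2{m+1}\Big)\sqrt{\lfloor m^2(m+1)/6\rfloor};
\end{align*}
(v) $D$ is marginally coupled.
\end{theorem}

For $k\ge2$, part (ii) says that $d_H(O)$ is at least $1-2/(m-1)$ times its upper bound $m-1$. Hence Theorem~\ref{main} contains Theorem~5 of WLX, with each $\mathcal O(1/m)$ term made explicit and independent of $k$. The idea behind part (ii) is visible in a small case.

\begin{example}
For $p=7$ we have $L=(0,6,1,5,2,4,3)$, and
\begin{align*}
L_1&=(0,6,5,2,4,3),\\
L_4&=(0,6,1,5,2,3).
\end{align*}
Two residues $x,y$ in the same position of these lists satisfy $x=y$, $x+y=0$ or $x+y=-1$. Row $i$ of $\tilde E_1$ and row $i'$ of $\tilde E_4$ can agree in column $j$ only if $(x,y)=(ij+1,\,i'j+4)$ satisfies one of these equations. Each equation fails at $j=0$, so each holds for at most one $j$.
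\end{example}

The two equations for $x+y$ also occur within the case analysis of WLX. Reading them from the list removes the need to normalize the runs or to follow the relabeling maps.

\section{Discussion}\label{s5}

Shortening the proof does not weaken the constants. The proofs in WLX quote the bounds $5(m+2)/(m-1)^2$ for the average correlation and $(m^2-m)/3+\sqrt{m(m+2)/27}-2$ for the $L_1$-distance. The bounds in Theorem~\ref{square} are slightly sharper, the second because $c>\sqrt{m(m+2)/12}-1$. Theorem~\ref{square} and the case $k=1$ of Theorem~\ref{main} also recover Theorem~2 and Corollary~1 of WLX.

As in their Theorem~5, part (iv) compares $X$ with the $m$-run benchmarks \eqref{upper}; it does not assert that $X$ is asymptotically maximin among all $km$-run LHDs. We have not treated their separate constructions for composite $m+1$. Our arguments use the fact that a nonconstant linear map permutes the residues, and an extension would have to replace it.

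\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{dist}]
For all real $\alpha,\beta$,
\begin{equation}\label{ident}
N\,\big|\,\|\alpha\|_N-\|\beta\|_N\big|=Q(\alpha-\beta)+Q(\alpha+\beta)-\tfrac12Q(2\alpha)-\tfrac12Q(2\beta).
\end{equation}
Indeed, both sides are symmetric in $\alpha,\beta$, and even and $N$-periodic in each, so we may assume $0\le\beta\le\alpha\le N/2$. Then $Q(z)=Nz-z^2$ at all four arguments. The quadratic terms cancel, and the linear terms give $N(\alpha-\beta)$.

Put $\alpha=ij+\theta$ and $\beta=i'j+\theta$, and sum over $j\in\Z_N$. As $i-i'$, $2i$ and $2i'$ are invertible, $Q(\alpha-\beta)$ sums to $S(0)=N(N^2-1)/6$, while $Q(2\alpha)$ and $Q(2\beta)$ each sum to $S(2\theta)$. The term $Q(\alpha+\beta)$ sums to $S(2\theta)$ if $i+i'\ne0$, and to $NQ(2\theta)$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{corr}]
For $\varphi=\psi$ or $\chi$, let $K_\varphi(a,t)=\sum_x\varphi(x)\varphi(ax+t)$. Then
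\[
\sum_{a,t}K_\varphi(a,t)^2=\sum_{x,x'}\varphi(x)\varphi(x')\sum_{a,t}\varphi(ax+t)\varphi(ax'+t)=p\Big(\sum\varphi^2\Big)^2,
\]
because for $x\ne x'$ the pair $(ax+t,ax'+t)$ runs over $\Z_p^2$ and the inner sum vanishes. Substituting $z=ay+t$ and $w=x+y$, so that $ax+z=aw+t$, we also have
\[
\sum_x g(x)g(ax)=\sum_{x,y,z}\psi(y)\psi(z)\chi(x+y)\chi(ax+z)=\sum_tK_\psi(a,t)K_\chi(a,t).
\]
Sum the absolute values over $a$ and apply the Cauchy--Schwarz inequality in $(a,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{square}]
We first record two facts. Any permutations $f,f'$ of $\Z_m^+$ satisfy
\begin{equation}\label{diam}
\sum_{j=1}^m|f_j-f'_j|\le 2\sum_{l=1}^m|l-p/2|=m^2/2.
\end{equation}
Also, if $e,e'$ are two rows, or two columns, of $E_b$, and $f,f'$ are their counterparts in $\tilde E_b$, then
\begin{equation}\label{gap}
|e_j-e'_j|=|f_j-f'_j|+\delta_j,
\end{equation}
where $\delta_j=1$ if the missing level $W(b)$ lies between $e_j$ and $e'_j$, and $\delta_j=0$ otherwise.

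\medskip
(i) Let $x,y$ be distinct residues other than $b$. The equations $ij+b=x$ and $i(j+1)+b=y$ have the unique solution $i=y-x\ne0$, $j=(x-b)/i$. Since $x,y\ne b$, we have $j\ne0,-1$, that is, $1\le j\le m-1$. So each ordered pair of distinct levels is adjacent exactly once.

\medskip
(ii) Define $\chi$ on $\Z_p$ by $\chi(0)=0$ and $\chi(\pm y)=\pm1$ for $1\le y\le m/2$. Then
\[
m/2-W(x)=\sum_{y=1}^{m/2}\chi(x+y).
\]
Indeed, for $0\le x\le m/2$ the sum has $m/2-x$ positive and $x$ negative terms, and for $x=-t$ with $1\le t\le m/2$ it has $m/2-t$ positive and $t-1$ negative terms. Thus Lemma~\ref{corr} applies to $g(x)=m/2-W(x+b)$, with $\psi$ equal to the indicator of $\{b+1,\ldots,b+m/2\}$ minus its mean. Here $\sum\chi^2=m$, and $\sum\psi^2\le p/4$ because an indicator has variance at most $1/4$. Write $G(a)=\sum_xg(x)g(ax)$. Since $G(1)=mp(m+2)/12$, the lemma gives
\begin{equation}\label{Gsum}
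\sum_{a\ne0,1}|G(a)|\le mp^2/4-G(1)=mp(2m+1)/12.
\end{equation}

Now take columns $u\ne v$ in \eqref{gap}, and put $a=v/u\in\Z_p$. Each column of $\tilde E_b$ has centered sum of squares $V=mp(m-1)/12=G(1)-mp/4$. Hence
\[
\sum_{j=1}^m\big\{(e_j-e'_j)^2-(f_j-f'_j)^2\big\}
=2\{G(1)-G(a)\}-2V(1-r_{uv})=mp/2+2\{Vr_{uv}-G(a)\}.
\]
By \eqref{gap} the left side equals $\sum_{j=1}^m\delta_j(2|f_j-f'_j|+1)$, which lies in $[0,mp]$ by \eqref{diam}. Therefore $|Vr_{uv}-G(a)|\le mp/4$. For fixed $u$, the ratio $a$ takes each value other than $0,1$ once, so \eqref{Gsum} yields
\[
\sum_{v\in\Z_m^+\setminus\{u\}}|r_{uv}|\le\frac{mp(2m+1)/12+(m-1)mp/4}{V}=\frac{5m-2}{m-1}.
\]
Divide by $m-1$ and average over $u$.

\medskip
(iii) For $E$, apply Lemma~\ref{dist} with $N=2m+1$ and $\theta=0$. Distinct $i,i'\in\Z_m^+$ never satisfy $i'=-i$ modulo $N$, and the sum counts each column twice, as $j$ and $-j$. So any two rows are at distance $(N^2-1)/12=m(m+1)/3$.

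For $E_{b^*}$, take $N=p$ and $\theta=b^*+1/4$. Direct summation gives $S(2\theta)=S(1/2)=S(0)+p/4$, and \eqref{fold} gives $Q(2\theta)=Q(W(b^*)+1/2)=p^2/4-c^2$. The term $j=0$ in the lemma vanishes, so by \eqref{fold} the distance between two rows of $E_{b^*}$ is
\[
(p^2-1)/3\qquad\text{or}\qquad (p^2-1)/2-2c^2,
\]
the values found by \citet{WXX}. By \eqref{cineq}, both are at least $(p^2-1-4c)/3$. On one side of $W(b^*)$ there are only $m/2-c$ levels, and $\delta_j=1$ requires $e_j$ or $e'_j$ to be one of them. Hence $\sum_{j=1}^m\delta_j\le m-2c$, and \eqref{gap} gives
\[
d_1(\tilde E_{b^*})\ge(p^2-1-4c)/3-(m-2c)=(m^2-m+2c)/3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) By Theorem~\ref{square}(i), each of the $k$ blocks contributes $1$ to every $t_{i,j}$.

\medskip
(ii) Two rows of the same Latin square agree nowhere. Consider row $i$ of $\tilde E_b$ and row $i'$ of $\tilde E_{b'}$, where $b\ne b'$, and suppose that both have level $l$ in column $j$. Then $x=ij+b$ and $y=i'j+b'$ are the $l$th terms of $L_b$ and $L_{b'}$. Each is the $l$th or $(l+1)$th term of $L$, so they are equal or neighbors. By \eqref{nbr},
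\[
(x-y)(x+y)(x+y+1)=0\quad\text{in }\Z_p.
\]
The left side is a polynomial in $j$ of degree at most three. If $b$ and $b'$ are not neighbors, it is nonzero at $j=0$, again by \eqref{nbr}, so there are at most three agreements.

If $b$ and $b'$ are neighbors, then $L_b$ and $L_{b'}$ differ in a single position, and that level accounts for at most one agreement. Any other agreement has $x=y$, that is, $(i-i')j=b'-b$, which has at most one solution. So there are at most two agreements.

\medskip
(iii) All columns of all blocks of $O$ have the same mean and variance. Each $r_{uv}$ of $O$ is therefore the average of the $k$ corresponding block correlations. The triangle inequality and Theorem~\ref{square}(ii) give the bound.

\medskip
(iv) Distances within a block of $X$ are those of $F_0$. They are at least $(m^2-m+2c)/3$ by Theorem~\ref{square}(iii), since $c\le m$. Next let $x,x'$ be rows in blocks $s\ne s'$, arising from rows $f$ of $F_s$ and $f'$ of $F_{s'}$. As $\ell_{sj}\ne\ell_{s'j}$, we have $|x_j-x'_j|\ge m-|f_j-f'_j|$. By \eqref{diam} and $m\ge2$,
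\[
\sum_{j=1}^m|x_j-x'_j|\ge m^2/2\ge m(m+1)/3\ge(m^2-m+2c)/3.
\]
Thus $d_1(X)\ge(m^2-m+2c)/3\ge m(m-1)/3$, which gives the first line of (iv). By the Cauchy--Schwarz inequality,
\[
d_2(X)\ge\frac{d_1(X)}{\sqrt m}\ge\frac{m(m-1)}{3\sqrt{m+1}}
=\sqrt{2/3}\;\frac{m-1}{m+1}\sqrt{m^2(m+1)/6},
\]
which gives the second.

\medskip
(v) Column $j$ of block $s$ of $X$ is a permutation of $m\ell_{sj}+\Z_m^+$, so $X$ is an LHD. A given level of a given column of $O$ occurs once in each block. On these $k$ runs, column $j$ of $X$ collapses to $(\ell_{1j},\ldots,\ell_{kj})$, a permutation of $\Z_k$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Deng et~al.(2015)]{DHL}
Deng, X., Hung, Y. and Lin, C.~D. (2015). Design for computer experiments with qualitative and quantitative factors. \emph{Statistica Sinica} 25, 1567--1581.

\bibitem[Dick et~al.(2014)]{DNP}
Dick, J., Nuyens, D. and Pillichshammer, F. (2014). Lattice rules for nonperiodic smooth integrands. \emph{Numerische Mathematik} 126, 259--291. arXiv:1211.3799.

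\bibitem[Murphy and Petridis(2016)]{MP}
Murphy, B. and Petridis, G. (2016). A point-line incidence identity in finite fields, and applications. arXiv:1601.03981.

\bibitem[Wang, Xiao and Xu(2018)]{WXX}
Wang, L., Xiao, Q. and Xu, H. (2018). Optimal maximin $L_1$-distance Latin hypercube designs based on good lattice point designs. \emph{The Annals of Statistics} 46, 3741--3766.

\bibitem[Wang, Liu and Xiao(2025)]{WLX}
Wang, Y., Liu, S. and Xiao, Q. (2025). Optimal design of experiments with quantitative-sequence factors. arXiv:2502.03241.

\bibitem[Williams(1949)]{Wi}
Williams, E.~J. (1949). Experimental designs balanced for the estimation of residual effects of treatments. \emph{Australian Journal of Scientific Research, Series A} 2, 149--168.

\bibitem[Xiao et~al.(2022)]{XWMD}
Xiao, Q., Wang, Y., Mandal, A. and Deng, X. (2022). Modeling and active learning for experiments with quantitative-sequence factors. arXiv:2209.02644.

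\bibitem[Yuan et~al.(2025)]{YYXL}
Yuan, R., Yin, Y., Xu, H. and Liu, M.-Q. (2025). A construction method for maximin $L_1$-distance Latin hypercube designs. \emph{Statistica Sinica} 35, 249--272.

\bibitem[Zhou and Xu(2015)]{ZX}
Zhou, Y. and Xu, H. (2015). Space-filling properties of good lattice point sets. \emph{Biometrika} 102, 959--966.

\end{thebibliography}

\end{document}
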